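# Forget Fast, Forget Slow: Minimax Direct Preference Optimization under Preference Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference optimization methods usually handle drift by discounting old comparisons at a single rate. For log-linear policies, Son et al. (2025) state a regret bound of $\tilde O(d\,B_T^{3/4}n^{-1/4})$ for this approach, with $n$ comparisons, dimension $d$ and total drift $B_T$. We show that no learner can meet that bound on every drift path, and we replace it by the minimax regret. Our characterization holds for each feature map, reference policy and drift profile, up to logarithmic factors and a second-order remainder. It is attained by *Multi-Window DPO* (MW-DPO), which forgets different components of the parameter at different rates and needs no information about the drift. The leading term is at most $\tilde O(d^{1/3}B_T^{2/3}n^{-2/3}+d/n)$ under steady drift, and at most deployment times under arbitrary drift. We also give an instance on which every discount factor and every sliding window, even one chosen in hindsight, is worse than MW-DPO by a factor $\tilde\Omega(d^{2/3})$.

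## 1 Introduction

Direct Preference Optimization (DPO) fits a policy to pairwise comparisons (Rafailov et al., 2023). When these are collected over a long period, the older ones may describe preferences that no longer hold. Son et al. (2025) address this with NS-DPO, which weights each comparison exponentially by its age. They evaluate the policy at a deployment time $T$ that follows data collection.

A single discount factor gives every direction of the parameter the same memory. However, a direction that strongly affects the policy needs recent data, while a direction that matters less, or is rarely observed, needs a long history. We determine how much can be gained by treating them differently, and give an algorithm that obtains this gain without knowing the drift.

**Related work.** Chowdhury et al. (2024) analyse log-linear DPO under fixed preferences. Rates of order $1/n$ under KL regularisation are due to Zhao et al. (2025, 2026). Ge et al. (2024) identify the trace of the target Fisher information times the inverse source information as the complexity of well-specified covariate shift. Our bound reduces to this quantity when there is no drift.

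Under drift, Mazzetto and Upfal (2023) and Huang and Wang (2025) select one window from the data, and Brock and Nagler (2026) analyse scalar weights. For well-conditioned strongly convex problems, the last two works give rates of order $(dB_T/n)^{2/3}$, on average over time or under steady drift. Li et al. (2026), improving on Baby and Wang (2021), obtain the optimal worst-case factor $d^{1/3}$ for cumulative exp-concave loss. Converting their bound to policy regret by the change of measure of Son et al. gives $\kappa\,d^{1/3}(B_T/n)^{2/3}$ on average over time, where $\kappa$ is an all-policy coverage coefficient. The exponents $n^{-2/3}$ and $d^{1/3}$ are therefore known in neighbouring problems. These results do not determine the regret of a given instance at a given deployment time.

For stationary linear regression over an ellipsoid, Lei et al. (2021) and Liu et al. (2025) describe the risk under covariate shift by a convex program. Our quantity $\psi$ is a version of that program, and our lower bound follows Liu et al. in applying the van Trees inequality on an inscribed box. Direction-dependent forgetting is classical in system identification (Kulhavý, 1987; Ljung and Gunnarsson, 1990). Our algorithm also uses Le Cam's one-step correction, the window selection of Lepski (1991) and Goldenshluger and Nemirovski (1997), the median of means of Hsu and Sabato (2016), and the telescoping decomposition of real interpolation theory (Bergh and Löfström, 1976).

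**Main contributions.** We identify a max–min quantity that governs the regret of each instance, attain it adaptively (Theorem 1), and prove a matching lower bound (Theorem 2). In place of $\kappa\,d^{1/3}$, our leading coefficient is at most of order $(\kappa^*\operatorname{tr}S^{1/2})^{2/3}$. Here $\kappa^*\le\kappa$ measures coverage of the optimal policy alone, and $S$ is that policy's feature covariance, so $\operatorname{tr}S^{1/2}=O(\sqrt d)$. Theorem 3 shows that no tuning of a discount factor or a window achieves this.

## 2 Preliminaries

**Policies and regret.** Prompts have an unknown distribution $\mathcal X$, and the set of responses is finite. Policies are log-linear, $\pi_\theta(a|x)\propto\exp(\phi(x,a)^\top\theta)$, with $\|\phi\|\le L$ and $\theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le W\}$. Son et al. also restrict $\theta$ to a hyperplane for identifiability, and we work in orthonormal coordinates on it. The reference policy has parameter $\theta_{\rm ref}\in\Theta$.

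At time $t$, the RLHF objective $\mathcal J_t$ with KL coefficient $\tau>0$ is maximised by $\pi_{\theta_t^*}$, where $\theta^*_t\in\Theta$. Write $\theta^*=\theta_T^*$. As in Son et al., the regret of a policy is
$$R_T(\pi)=\mathcal J_T(\pi_{\theta^*})-\mathcal J_T(\pi)=\tau\,\mathbb E_x\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\theta^*}(\cdot|x)\big).$$

**Dynamic Bradley–Terry data.** We index the $n$ independent datapoints from newest to oldest, with fixed time stamps $T>t_1\ge\dots\ge t_n\ge1$. Each has $x_i\sim\mathcal X$, independent responses $a_i,a_i'\sim\pi_{\theta_{\rm ref}}(\cdot|x_i)$, and a label
$$o_i\sim\mathrm{Bernoulli}\big(\sigma(z_i^\top(\theta^*_{t_i}-\theta_{\rm ref}))\big),\qquad z_i=\tau\big(\phi(x_i,a_i)-\phi(x_i,a_i')\big),$$
where $\sigma$ is the logistic function.

**DPO loss.** The DPO loss $f_i$ is the negative log-likelihood of $o_i$. With $u=z_i^\top(\theta-\theta_{\rm ref})$,
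$$\nabla f_i(\theta)=(\sigma(u)-o_i)z_i,\qquad \nabla^2f_i(\theta)=\dot\sigma(u)z_iz_i^\top .$$
Let $c_\sigma>0$ be the infimum of $\dot\sigma(u)$ over all prompts, response pairs and $\theta\in\Theta$. Define
$$S_\theta(x)=\operatorname{Cov}_{a\sim\pi_\theta(\cdot|x)}\phi(x,a),\qquad S_\theta=\mathbb E_xS_\theta(x),\qquad H_\theta=\mathbb E\,\nabla^2f_i(\theta).$$

We write $\|\cdot\|$ for Euclidean and operator norms, $[\,\cdot\,]_+$ for the positive part of a symmetric matrix, and $c,C$ for positive universal constants. Put $\Gamma=2L\max\{1,\tau\}$. Replacing $(\phi,\theta)$ by $(\phi/\Gamma,\Gamma\theta)$ changes neither the policies nor the labels. Section 3 and the appendices use these units, in which $\Gamma=1$, $\|\phi\|\le\frac12$ and $\|z_i\|\le1$.

## 3 Learning with Several Windows

Near $\theta^*$, the regret is proportional to $\|S_{\theta^*}^{1/2}(\theta-\theta^*)\|^2$. MW-DPO splits an estimate of $S_{\theta^*}^{1/2}$ into a few matrices $M_j$ and estimates each $M_j\theta^*$ on its own window. One split works for every drift path, even when $S_{\theta^*}$ and $H_{\theta^*}$ do not commute.

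**Selection rule.** Given closed balls indexed by increasing windows, intersect them in order and return a point of the last nonempty intersection. If a target lies in all balls up to window $k$, the output is within twice the radius of ball $k$ from that target.

**Multi-Window DPO.** Fix $\delta\in(0,1)$. Let $\ell=\log(9d\log_2^2(8n)/\delta)$, let $\nu=24\ell/n$, and let $q$ be the power of two in $[8\ell,16\ell)$. If $n<2q$, return $\theta_{\rm ref}$. Steps 1 and 2 use the odd-indexed data, and Step 3 uses the even-indexed data.

1. *Pilot.* For $k=2,4,8,\ldots\le n$, let $\tilde\theta_k$ minimise $\frac2k\sum_{i\le k,\ i\text{ odd}}f_i$ over $\Theta$. Put $\hat\mu_k=c_\sigma\lambda_{\min}(\frac2k\sum_{i\le k,\ i\text{ odd}}z_iz_i^\top)$. Apply the selection rule inside $\Theta$, with centres $\tilde\theta_k$ and radii $3\sqrt{\ell/k}/\hat\mu_k\in(0,\infty]$. Call the output $\tilde\theta$.

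2. *Split.* Let $\hat H$ and $\hat S$ be the averages over odd $i$ of $\nabla^2f_i(\tilde\theta)$ and $S_{\tilde\theta}(x_i)+\nu I$. If $\hat H$ is singular, return $\tilde\theta$. Otherwise, for $j\ge0$, put $\lambda_j=4^{-j}\|\hat S\|$ and
$$P_j=\hat H^{1/2}\big[\hat H^{-1/2}(\hat S-\lambda_jI)\hat H^{-1/2}\big]_+\hat H^{1/2},\qquad E_j=\lambda_j\hat S^{1/2}(\lambda_jI+P_j)^{-1}.$$
Let $J\ge1$ be the first index with $2\lambda_J\operatorname{tr}\hat H^{-1}\le\operatorname{tr}(\hat S\hat H^{-1})$. Set $M_j=E_{j-1}-E_j$ for $1\le j\le J$, and $M_{J+1}=E_J$.

3. *One window per component.* For even $i$, put $Y_i=\tilde\theta-\hat H^{-1}\nabla f_i(\tilde\theta)$. For each $j$ and $k=2q,4q,\ldots\le n$, divide the vectors $M_jY_i$ with even $i\le k$ into $q$ equal blocks. Let $y_{j,k}$ be the block mean around which the smallest ball contains more than half of the block means. Put
$$v_j=\operatorname{tr}(M_j\hat H^{-1}M_j^\top),\qquad s_{j,k}=\sqrt{qv_j/k}.$$
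Apply the selection rule with centres $y_{j,k}$ and radii $15s_{j,k}$, obtaining $\hat y_j$.

4. *Recombine.* Return the minimiser $\hat\theta$ of $\|\hat S^{1/2}\theta-\sum_j\hat y_j\|$ over $\{\theta\in\Theta:\|\theta-\tilde\theta\|\le1\}$.

All the continuous optimization and feasibility problems here are convex.

## 4 Theoretical Analysis of Offline Multi-Window DPO

We use the following assumptions of Son et al. Theorem 1 needs only the first, which is in force throughout.

**Assumption 1** (Feature coverage). $\lambda_{\min}(S_{\theta_{\rm ref}})>0$.

**Assumption 2** (Variation budget). $\sum_{t<T}\|\theta^*_{t+1}-\theta^*_t\|\le B_T$. The learner need not know $B_T$.

**Assumption 3** (Temporal coverage). Each step $t<T$ has at least one and at most $\bar m$ datapoints, for a constant $\bar m$.

**Complexity of an instance.** Write $S=S_{\theta^*}$ and $H=H_{\theta^*}$. The *drift profile* of the path is
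$$\omega_k=\max_{i\le k}\|\theta^*_{t_i}-\theta^*\|\quad(k\in[n]),\qquad\omega_{n+1}=\infty .$$
Define
$$\psi(k,r)=\max\{\operatorname{tr}(SQ):Q\succeq0,\ kQ\preceq H^{-1},\ \operatorname{tr}Q\le r^2\},\qquad\Psi=\max_{0\le k\le n}\psi(k,\omega_{k+1}).$$
Thus $\psi(k,r)$ is the largest cost of a random shift of size $r$ that $k$ comparisons cannot resolve. To evaluate $\Psi$, let
$$D(\lambda)=\operatorname{tr}\big[H^{-1/2}(S-\lambda I)H^{-1/2}\big]_+ .$$
Lemma 2 shows that $\Phi\le\Psi\le2\Phi$, where
$$\Phi=\sup_{0<\lambda<\|S\|}\ \min_{k\in[n]}\ \max\Big\{\underbrace{D(\lambda)/k}_{\text{learning}},\ \underbrace{\lambda\omega_k^2}_{\text{tracking}}\Big\}.\tag{1}$$
Exchanging the supremum and the minimum gives $\min_k\max\{\operatorname{tr}(SH^{-1})/k,\|S\|\omega_k^2\}$, the usual trade-off for a single window.

The remainder in our bound involves
$$\mu=2c_\sigma\tau^2\lambda_{\min}(S_{\theta_{\rm ref}}),\quad\Lambda=\frac{\Gamma^2}{\mu},\quad\Lambda_*=(1+LW)\Lambda^5,\quad\eta=\min_{k\in[n]}\Big(\sqrt{\ell/k}+\Gamma\omega_k\Big).$$
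Since $\mathbb Ez_iz_i^\top=2\tau^2S_{\theta_{\rm ref}}$, we have $H_\theta\succeq\mu I$ on $\Theta$. Also $\operatorname{tr}H_\theta\le\Gamma^2/4$, so $\Lambda\ge4d$.

### 4.1 Theoretical Results

**Regret bound.** The following is our main result.

**Theorem 1** (Regret of MW-DPO). For every $n$ and every path in $\Theta$, with probability at least $1-\delta$,
$$R_T(\pi_{\hat\theta})\le C\tau\,\ell\,(\log\Lambda)^2\,\big(\Psi+\Lambda_*\eta^4\big).$$

The leading quantity $\Psi$ depends on coverage and sigmoid curvature only at $\theta^*$. The remainder is of second order, because $\eta^2\le8\ell\,\Gamma^2\Psi/\|S\|$ by Lemma 2. In particular, it is at most $\Psi$ once
$$8\ell\Lambda_*\eta^2\le\|S\|/\Gamma^2.\tag{2}$$
The regret of MW-DPO never exceeds $4\tau LW$, so with $\delta=n^{-2}$ the bound also holds in expectation.

To express the result through the variation budget, define the recent drift speed and the tracking coefficient
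$$\Delta_t=\max_{1\le s<t}\frac1s\sum_{r=t-s}^{t-1}\|\theta^*_{r+1}-\theta^*_r\|,\qquad D_*=\max_{\lambda>0}\sqrt\lambda\,D(\lambda).$$
Let $\kappa^*$ be the least number with $S\preceq\kappa^*S_{\theta_{\rm ref}}$.

**Corollary 1** (Regret under a variation budget). Under Assumptions 1–3, with probability at least $1-\delta$,
$$R_T(\pi_{\hat\theta})\le C\tau\ell(\log\Lambda)^2\Big[(D_*\Delta_T)^{2/3}+\frac{\operatorname{tr}(SH^{-1})}{n}+\Lambda_*\Big((\ell\,\Gamma\Delta_T)^{4/3}+\frac{\ell^2}{n^2}\Big)\Big].\tag{3}$$
The coefficients satisfy
$$D_*\le\frac{\kappa^*\operatorname{tr}S^{1/2}}{2c_\sigma\tau^2}\le\frac{\kappa^*L\sqrt d}{2c_\sigma\tau^2},\qquad\operatorname{tr}(SH^{-1})\le\frac{\kappa^*d}{2c_\sigma\tau^2}.$$

(a) If the drift is *steady*, meaning $\|\theta^*_{t+1}-\theta^*_t\|\le B_T/T$ for all $t$, then $\Delta_T\le B_T/T$.

(b) Fix any path and $\beta\in(0,1)$. For all but $2\beta T$ times $t\in\{2,\dots,T\}$, MW-DPO trained on the data before $t$ satisfies (3) at time $t$, with $\Delta_T$ replaced by $B_T/(\beta T)$ and $n$ by $\beta T$.

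Treat $\tau,L,c_\sigma,\bar m,\beta$ as constants. In both cases the leading term is
$$\tilde O\big((\kappa^*)^{2/3}\,d^{1/3}\,B_T^{2/3}\,n^{-2/3}+\kappa^*d/n\big).$$

**Lower bounds.** The next theorem applies to every learner. The learner may be randomised, may know the instance and the drift constraints, and may output a policy that is not log-linear. Put
$$r_\omega^2=\min_{k\in[n]}\max\{\operatorname{tr}(H^{-1})/k,\ \omega_k^2\}.$$

**Theorem 2** (Lower bounds for every instance). Fix $\theta_0$ with $r_0=\min\{1/\Gamma,W-\|\theta_0\|\}>0$, and evaluate $S$ and $H$ at $\theta_0$. The paths below all stay within $r_0$ of $\theta_0$.

(a) Let $0\le\omega_1\le\dots\le\omega_n$ agree on equal time stamps and satisfy $r_\omega\le r_0$. Every learner has $\mathbb ER_T\ge\tau\Psi/1100$ on some path with at most one jump and drift profile at most $\omega$.

(b) Fix $B_T>0$ and suppose Assumption 3 holds. For all large $T$, every learner has $\mathbb ER_T\ge\tau\big(D_*B_T/(\bar mT)\big)^{2/3}/1100$ on some steady path.

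(c) For every $n$ and every learner, there is a path satisfying Assumption 2 on which $R_T\ge\tau\|S\|\min\{B_T,r_0\}^2/22$ with probability at least $1/2$.

Moving $\theta^*$ by at most $r_0$ changes $\Psi$ by at most a factor $e^2$ (Lemmas 1 and 2). Hence, when (2) holds and $r_\omega\le r_0$, **the minimax regret over paths near $\theta_0$ with profile at most $\omega$ is $\tilde\Theta(\tau\Psi)$**. One algorithm attains it for all such instances and profiles.

Part (c) shows that Corollary 1(b) must allow exceptional times. It also contradicts the bound $\tilde O(dB_T^{3/4}n^{-1/4})$ as stated by Son et al., which tends to zero for fixed $B_T$. Their tracking estimate gains a factor $1/T$ by replacing $T$ copies of the terminal-time weight with a sum over evaluation times. That step fails when the drift occurs just before $T$.

## 5 Comparison with Discounting and Sliding Windows

**Could a better-tuned discount factor or window do as well?** Consider the minimiser over $\Theta$ of
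$$\sum_iw_if_i(\theta)+\lambda_{\rm reg}\|\theta\|^2,\qquad w_i=\gamma^{i-1}\ \text{ or }\ w_i=\mathbf 1\{i\le k\},\tag{4}$$
with ties broken by least norm. With one datapoint per step, this family contains the NS-DPO and sliding-window objectives, and the output of any rule for selecting a window.

**Theorem 3** (One forgetting rate is suboptimal). For $d\ge C$ and $d^{15}\le n\le e^{cd}$, there is an instance with $\tau=1$, $L=\frac12$, $W=2$, one datapoint per step, and steady drift with $B_T=1$, on which both of the following hold with probability at least $3/4$.

- MW-DPO with $\delta=1/8$ has regret at most $Cn^{-2/3}\log^5d$.
- Simultaneously for all $\gamma\in(0,1]$, $k\in[n]$ and $\lambda_{\rm reg}\ge0$, the minimiser of (4) has regret at least $c\,d^{2/3}n^{-2/3}$.

## 6 Conclusion

The regret of offline preference optimization under drift is governed by the max–min quantity (1). MW-DPO attains it with logarithmically many windows, whereas a single forgetting rate can lose a polynomial factor. Our optimality statement requires (2), which asks for an effective sample size polynomial in the conditioning of the instance. We have not optimised that polynomial, and we claim neither optimality nor an improvement over single-window methods at smaller sample sizes. That regime, the exact logarithmic factors, and an empirical study remain open.

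## Appendix Contents

Appendix A collects the tools. Appendix B proves Theorem 1 and Corollary 1. Appendices C and D prove Theorems 2 and 3. Throughout, $\Gamma=1$.

## A Auxiliary Results

We use three published inequalities.

**Vector Hoeffding** (Pinelis, 1994). The average of $m$ independent centred vectors of norm at most 1 has norm at most $\sqrt{2\ell/m}$, with probability at least $1-2e^{-\ell}$.

**Matrix Chernoff** (Tropp, 2012, Theorem 1.1, after whitening). Let $X_1,\dots,X_m$ be i.i.d. $d\times d$ matrices with $0\preceq X_i\preceq I$ and mean $\bar X\succeq\beta I$. If $s=\sqrt{3\ell/(m\beta)}\le1$, their average lies between $(1-s)\bar X$ and $(1+s)\bar X$ with probability at least $1-2de^{-\ell}$.

**Van Trees** (see Gill and Levit, 1995). Consider a smooth model on a cube with Fisher information $\mathcal I(u)$. Let $u$ have a smooth prior density that vanishes on the boundary and has Fisher information $\mathcal I_0$. Then every estimator satisfies $\mathbb E(\hat u-u)(\hat u-u)^\top\succeq(\mathbb E\,\mathcal I(u)+\mathcal I_0)^{-1}$.

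**Lemma 1** (Local comparison). If $\|\theta-\theta'\|\le r$, then $S_\theta(x)\preceq e^rS_{\theta'}(x)$ and $\nabla^2f_i(\theta)\preceq e^r\nabla^2f_i(\theta')$. For $\theta\in\Theta$,
$$R_T(\pi_\theta)\le\min\Big\{4\tau LW,\ \tfrac\tau2e^{\|\theta-\theta^*\|}\|\theta-\theta^*\|_S^2\Big\}.$$

*Proof.* We have $\pi_\theta/\pi_{\theta'}\le e^{2Lr}\le e^r$. A variance is the minimum of second moments over all centres, so the first comparison follows. The second follows from $|(\log\dot\sigma)'|\le1$. The density ratio bound also gives $\mathrm{KL}\le4LW$.

The log-partition function $F_x$ has Hessian $S_\theta(x)$, and the KL divergence is its Bregman divergence. Hence
$$R_T(\pi_\theta)=\tau\int_0^1(1-s)\,\|\theta-\theta^*\|^2_{S_{\theta+s(\theta^*-\theta)}}\,ds,$$
and the first comparison gives the last bound. ∎

**Lemma 2** (Properties of $\Psi$).

(i) For $0<\lambda<\|S\|$, with $D(\lambda)/0=\infty$,
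$$\min\{D(\lambda)/k,\lambda r^2\}\le\psi(k,r)\le D(\lambda)/k+\lambda r^2 .$$

(ii) $\Phi\le\Psi\le2\Phi$ and $\eta^2\le8\ell\Psi/\|S\|$.

(iii) Every $Q$ feasible in the definition of $\Psi$ has $\operatorname{tr}Q\le r_\omega^2\le\Lambda^2\eta^2$.

(iv) If $S'\preceq a(S+\nu'I)$ and $H'\succeq H/b$, with $a,b\ge1$ and $\nu'\ge0$, then the value $\Psi'$ for $(S',H')$ satisfies $\Psi'\le ab(\Psi+\nu'r_\omega^2)$.

Part (i) and the inequalities $\Phi\le\Psi\le2\Phi$ hold for any positive definite $S,H$.

*Proof.* (i) We have
$$D(\lambda)=\max\{\operatorname{tr}((S-\lambda I)Q):0\preceq Q\preceq H^{-1}\},\tag{5}$$
which gives the upper bound. A maximiser $Q_0$ satisfies $\operatorname{tr}(SQ_0)=D(\lambda)+\lambda\operatorname{tr}Q_0>0$. Let $m=\min\{D(\lambda)/k,\lambda r^2\}$ and $Q=mQ_0/\operatorname{tr}(SQ_0)$. Then $kQ\preceq Q_0\preceq H^{-1}$, $\operatorname{tr}Q\le m/\lambda\le r^2$ and $\operatorname{tr}(SQ)=m$.

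(ii) Let $m(\lambda)$ be the inner minimum in (1), and let $k$ be the number of indices $i\in[n]$ with $\lambda\omega_i^2<m(\lambda)$. Then $D(\lambda)/k\ge m(\lambda)$ and $\lambda\omega_{k+1}^2\ge m(\lambda)$. By (i), $\Psi\ge m(\lambda)$, so $\Psi\ge\Phi$.

Conversely, monotonicity gives $m(\lambda)\ge\min\{D(\lambda)/k,\lambda\omega_{k+1}^2\}$ for every $0\le k\le n$. The function $D$ is continuous, with $D(0)>0=D(\|S\|)$. If $0<k<n$ and $\omega_{k+1}>0$, choose $\lambda$ to equalise the two terms. Then (i) gives $\psi(k,\omega_{k+1})\le2\Phi$. If $\omega_{k+1}=0$, then $\psi=0$. The remaining values are $\psi(0,\omega_1)=\|S\|\omega_1^2$ and $\psi(n,\infty)=D(0)/n$. They are at most $\Phi$, by letting $\lambda\uparrow\|S\|$ and $\lambda\downarrow0$.

Finally, take $\lambda=\|S\|/2$ and $Q=uu^\top$ in (5), where $u$ is a top unit eigenvector of $S$. This is feasible because $\|H\|\le1$, and it gives $D(\lambda)\ge\lambda$. Therefore $\Psi\ge\lambda\min_k\max\{1/k,\omega_k^2\}\ge\lambda\eta^2/(4\ell)$.

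(iii) Let $Q$ be feasible for index $k$. If $k'\le k$, then $\operatorname{tr}Q\le\operatorname{tr}(H^{-1})/k'$. If $k'>k$, then $\operatorname{tr}Q\le\omega_{k'}^2$. The second inequality follows from $\operatorname{tr}H^{-1}\le d\Lambda\le\Lambda^2$.

(iv) If $Q$ is feasible for $H'$, then $Q/b$ is feasible for $H$. Apply (iii). ∎

**Lemma 3** (Crossing window). Let $s_k=s/\sqrt k$, let $\beta_k$ be nondecreasing, and let $\mathcal K=\{k_0,2k_0,4k_0,\dots\}\cap[n]$. Suppose $k_0\le n$ and $\beta_{k_0}\le s_{k_0}$. The largest $k^\circ\in\mathcal K$ with $\beta_{k^\circ}\le s_{k^\circ}$ satisfies
$$s_{k^\circ}\le\sqrt2\min_{k\in[n]}\max\{s_k,\beta_k\},$$
and $\beta_k\le s_k$ for all $k\le k^\circ$.

*Proof.* If $k<2k^\circ$, then $s_k\ge s_{k^\circ}/\sqrt2$. If $2k^\circ\le k\le n$, then $\beta_k\ge\beta_{2k^\circ}>s_{k^\circ}/\sqrt2$. The last claim follows by monotonicity. ∎

## B Offline Learning Analysis

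Let $c_0$ be a sufficiently small universal constant. If $\Lambda^5\eta^4>c_0$, Theorem 1 follows from $R_T\le4\tau LW$. We therefore assume $\Lambda^5\eta^4\le c_0$ and put
$$\varepsilon=17\Lambda\eta,\qquad\rho=10\sqrt\Lambda\,\varepsilon^2 .$$
The choice of $c_0$ makes $\varepsilon,\rho\le1/100$. Since $\ell/n\le\eta^2$, we also have $n\ge2q$ and $\nu\le24\eta^2\le\frac12$.

### B.1 Pilot Error

The minimiser defining $\eta$ is at least $\ell/\eta^2\ge2$, so $\omega_2\le\eta\le\sqrt{\ell/2}$. Lemma 3 gives a power of two $k^*\le n$ such that
$$\omega_k\le\sqrt{\ell/k}\quad(k\le k^*),\qquad\ell/k^*\le2\eta^2.\tag{6}$$
In particular $k^*\ge2q$.

Write $\nabla f_i(\theta^*)=\nabla f_i(\theta^*_{t_i})+[\nabla f_i(\theta^*)-\nabla f_i(\theta^*_{t_i})]$. The first terms are independent, centred and of norm at most 1. The bracket has norm at most $\omega_i/4$. For each dyadic $k\le k^*$, vector Hoeffding therefore bounds the gradient of the pilot objective at $\theta^*$ by $2\sqrt{\ell/k}+\omega_k/4\le3\sqrt{\ell/k}$.

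The pilot objective is $\hat\mu_k$-strongly convex on $\Theta$. First-order optimality gives $\|\tilde\theta_k-\theta^*\|\le3\sqrt{\ell/k}/\hat\mu_k$, so all balls up to $k^*$ contain $\theta^*$. By (6), $k^*\mu\ge24\ell$, and matrix Chernoff gives $\hat\mu_{k^*}\ge\mu/2$. The selection rule then yields
$$\|\tilde\theta-\theta^*\|\le12\Lambda\sqrt{\ell/k^*}\le\varepsilon.\tag{7}$$

Next apply matrix Chernoff to $\nabla^2f_i(\theta^*)$ and to $S_{\theta^*}(x_i)+\nu I$ over the at least $n/2$ odd indices. Neither sequence depends on the labels, so each is i.i.d. The relative errors are at most $\sqrt{6\Lambda}\,\eta\le\varepsilon$ and $\frac12$, respectively. Lemma 1 and (7) transfer these bounds to $\tilde\theta$:
$$e^{-3\varepsilon}H\preceq\hat H\preceq e^{3\varepsilon}H,\qquad\tfrac13(S+\nu I)\preceq\hat S\preceq2(S+\nu I).\tag{8}$$
In particular $\|\hat H\|\le\frac14$, $\|\hat H^{-1}\|\le2\Lambda$ and $\|\hat S\|\le2$. These events fail with probability at most $(2\log_2n+6d)e^{-\ell}$. From now on we condition on odd-indexed data satisfying (7) and (8).

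### B.2 Bound Decomposition

Let $\hat D$ and $\hat\Psi$ be defined from $(\hat S,\hat H)$, and write $\lambda_j'=\lambda_{\min\{j,J\}}$.

**Lemma 4.** We have $\sum_{j=1}^{J+1}M_j=\hat S^{1/2}$, and
$$\|M_j\|\le3\sqrt{\lambda_j'},\qquad v_j\le4\hat D(\lambda_j'),\qquad J+1\le\min\{C\log\Lambda,\ \log_2(8n)\}.$$

*Proof.* Since $P_0=0$, we have $E_0=\hat S^{1/2}$, and the sum telescopes. By construction, $P_j\succeq0$, $\hat S\preceq\lambda_jI+P_j$ and $\operatorname{tr}(P_j\hat H^{-1})=\hat D(\lambda_j)$. Put $G_j=\hat S^{1/2}-E_j=\hat S^{1/2}(\lambda_jI+P_j)^{-1}P_j$. Then
$$E_j^\top E_j\preceq\lambda_j^2(\lambda_jI+P_j)^{-1}\preceq\lambda_jI,\qquad G_j^\top G_j\preceq P_j(\lambda_jI+P_j)^{-1}P_j\preceq P_j .$$
Thus $\|E_j\|\le\sqrt{\lambda_j}$ and $\|G_j\hat H^{-1/2}\|_F^2\le\hat D(\lambda_j)$.

For $j\le J$, both bounds follow from $M_j=E_{j-1}-E_j=G_j-G_{j-1}$, the triangle inequality, and the fact that $\hat D$ is nonincreasing. For the last component, the definition of $J$ and (5) with $Q=\hat H^{-1}$ give
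$$v_{J+1}\le\lambda_J\operatorname{tr}\hat H^{-1}\le\operatorname{tr}\big((\hat S-\lambda_JI)\hat H^{-1}\big)\le\hat D(\lambda_J).$$

Minimality of $J$ gives $4^{J-1}<2\|\hat S\|\operatorname{tr}(\hat H^{-1})/\operatorname{tr}(\hat S\hat H^{-1})$. Because $\operatorname{tr}(\hat S\hat H^{-1})\ge\|\hat S\|/\|\hat H\|$, this is at most $d\Lambda\le\Lambda^2$. Because $\nu I\preceq\hat S\preceq(\frac14+\nu)I$, it is also at most $3n$. ∎

### B.3 One-Step Correction

**Lemma 5.** Conditionally on the odd-indexed data, the $Y_i$ are independent. If $\omega_i\le\varepsilon$, then
$$\|\mathbb EY_i-\theta^*\|\le\omega_i+\rho,\qquad\operatorname{Cov}(Y_i)\preceq2\hat H^{-1}.$$

*Proof.* Let $\bar H_i$ be the average of $H_\theta$ on the segment from $\theta^*_{t_i}$ to $\tilde\theta$. Then $\mathbb E\nabla f_i(\tilde\theta)=\bar H_i(\tilde\theta-\theta^*_{t_i})$, so
$$\mathbb EY_i-\theta^*_{t_i}=(I-\hat H^{-1}\bar H_i)(\tilde\theta-\theta^*_{t_i}).$$
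The segment lies within $\varepsilon$ of $\theta^*$. By Lemma 1 and (8), $e^{-4\varepsilon}\hat H\preceq\bar H_i\preceq e^{4\varepsilon}\hat H$. Hence
$$\|I-\hat H^{-1}\bar H_i\|\le5\varepsilon\big(\|\hat H\|\,\|\hat H^{-1}\|\big)^{1/2}\le5\varepsilon\sqrt\Lambda .$$
The first claim follows from $\|\tilde\theta-\theta^*_{t_i}\|\le2\varepsilon$.

Let $u,u_i,\tilde u$ be the logits of datapoint $i$ at $\theta^*,\theta^*_{t_i},\tilde\theta$. Then
$$\mathbb E[(\sigma(\tilde u)-o_i)^2\mid z_i]\le\dot\sigma(u_i)+|\sigma(\tilde u)-\sigma(u_i)|\le(1+2\varepsilon)e^\varepsilon\dot\sigma(u).$$
Therefore $\operatorname{Cov}(\nabla f_i(\tilde\theta))\preceq e^{3\varepsilon}H\preceq2\hat H$, which gives the second claim. ∎

### B.4 Regret Bound

*Proof of Theorem 1.* Fix $j$ and put $b_j=\|M_j\|$. If $b_j=0$, the component is estimated exactly, so assume $b_j>0$. The bounds on $\hat H$ give
$$4b_j^2\le v_j\le2d\Lambda b_j^2\le\Lambda^2b_j^2/2 .$$
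By (6), $b_j(\omega_{2q}+\rho)\le b_j\le s_{j,2q}$. We may therefore apply Lemma 3 with $k_0=2q$ and $\beta_k=b_j(\omega_k+\rho)$. Call the resulting window $k_j$. It does not depend on the even-indexed data.

We check that $\omega_{k_j}\le\varepsilon$. If $k_j\le k^*$, this follows from (6). Otherwise,
$$\omega_{k_j}\le s_{j,k^*}/b_j\le\Lambda\sqrt{8\ell/k^*}\le4\Lambda\eta\le\varepsilon.$$
So Lemma 5 applies to every datapoint in each window $k\le k_j$.

In such a window, each block mean has expectation within $b_j(\omega_k+\rho)\le s_{j,k}$ of $M_j\theta^*$. Its total variance is at most $2v_j\cdot2q/k=4s_{j,k}^2$. By Chebyshev's inequality, it lies within $5s_{j,k}$ of $M_j\theta^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the block means do so, except with probability $e^{-q/8}\le e^{-\ell}$.

These accurate means are within $10s_{j,k}$ of one another. Hence the ball defining $y_{j,k}$ has radius at most $10s_{j,k}$, and it contains one of them. It follows that $\|y_{j,k}-M_j\theta^*\|\le15s_{j,k}$.

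There are at most $\log_2^2(8n)$ pairs $(j,k)$. Together with Appendix B.1, the total failure probability is at most $9d\log_2^2(8n)e^{-\ell}=\delta$. On the remaining event, the selection rule and Lemmas 3, 4 and 2(ii) give
$$\|\hat y_j-M_j\theta^*\|\le30s_{j,k_j}\le C\min_{k\in[n]}\max\Big\{\sqrt{\ell\hat D(\lambda_j')/k},\ \sqrt{\lambda_j'}\,\omega_k\Big\}+C\sqrt{\lambda_j'}\,\rho\le C\sqrt{\ell\hat\Psi}+C\sqrt{\lambda_j'}\,\rho .$$

Step 4 projects $\sum_j\hat y_j$ onto a convex set containing $\hat S^{1/2}\theta^*$, which cannot increase the distance to that point. Since $\sum_j\sqrt{\lambda_j'}=\|\hat S\|^{1/2}\le2$,
$$\|\hat\theta-\theta^*\|_{\hat S}^2\le C\big(\ell(\log\Lambda)^2\,\hat\Psi+\rho^2\big).$$
By (8) and Lemma 2(iii)–(iv), $\hat\Psi\le4(\Psi+24\Lambda^2\eta^4)$. Also $\rho^2\le C\Lambda^5\eta^4$. Finally, $\|\hat\theta-\theta^*\|\le2$ and $S\preceq3\hat S$, so Lemma 1 completes the proof. ∎

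### B.5 Complexity Analysis

*Proof of Corollary 1.* Write $\Delta=\Delta_T$. If $\Delta>1$, use $R_T\le4\tau LW$. Otherwise, Assumption 3 gives $T-t_k\le k$, so $\omega_k\le\Delta k$.

In (1), let $k$ be $\lfloor(D(\lambda)/(\lambda\Delta^2))^{1/3}\rfloor$ clipped to $[1,n]$, with $k=n$ when $\Delta=0$. This gives
$$\Phi\le2(D_*\Delta)^{2/3}+\operatorname{tr}(SH^{-1})/n+\|S\|\Delta^2,$$
and $\|S\|\Delta^2\le\Delta^{4/3}$. Taking $k=\min\{n,\lfloor(\ell/\Delta^2)^{1/3}\rfloor\}$ gives $\eta\le3(\ell\Delta)^{1/3}+\sqrt{\ell/n}$. Theorem 1 now implies (3).

By Sylvester's law of inertia, $D(\lambda)$ is a sum of $N_\lambda$ positive eigenvalues, where $N_\lambda$ counts the eigenvalues of $S$ above $\lambda$. Each summand is at most $\|H^{-1/2}SH^{-1/2}\|\le\kappa^*/(2c_\sigma\tau^2)$. The coefficient bounds follow from $N_0\le d$ and $\sqrt\lambda N_\lambda\le\operatorname{tr}S^{1/2}\le L\sqrt d$.

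Part (a) is immediate. For (b), we use the covering argument for the one-sided Hardy–Littlewood maximal inequality. The case $B_T=0$ has $\Delta_t=0$ throughout, so let $y=B_T/(\beta T)>0$. Take the largest $t$ with $\Delta_t>y$ and an $s$ attaining its maximum. Remove the times $t-s+1,\dots,t$, and repeat among times at most $t-s$.

The removed intervals use disjoint increments, and each carries variation greater than $y$ times its length. Thus at most $B_T/y=\beta T$ times have $\Delta_t>y$. At most $\beta T$ further times have $t-1<\beta T$. Apply (3) at the remaining times. ∎

## C Lower Bounds

Let $h^2(\pi,\pi')=\mathbb E_x\sum_a(\sqrt{\pi(a|x)}-\sqrt{\pi'(a|x)})^2$. The distance $h$ satisfies the triangle inequality, and $R_T(\pi)\ge\tau h^2(\pi,\pi_{\theta^*})$.

Let $\theta,\theta'$ lie within $r_0\le1$ of $\theta_0$. The contribution of prompt $x$ to $h^2(\pi_\theta,\pi_{\theta'})$ is $2(1-e^{-b_x})$, where
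$$b_x=\tfrac12F_x(\theta)+\tfrac12F_x(\theta')-F_x\big(\tfrac{\theta+\theta'}2\big).$$
Taylor's formula and Lemma 1 give $\|\theta-\theta'\|^2_{S_{\theta_0}(x)}/(8e)\le b_x\le1/8$. Since $2(1-e^{-b})\ge b$ on $[0,1]$,
$$h^2(\pi_\theta,\pi_{\theta'})\ge\|\theta-\theta'\|_S^2/(8e).\tag{9}$$

**Lemma 6.** Let $\alpha_1,\dots,\alpha_T\in[0,1]$ have $\alpha_T=1$ and $\alpha_{t_i}\ne0$ for at most $k$ datapoints. Let $Q\succeq0$ satisfy $kQ\preceq H^{-1}$ and $\operatorname{tr}Q\le r_0^2$. For every learner there is a vector $\xi$ with $\|\xi\|^2\le\operatorname{tr}Q$ such that $\mathbb ER_T\ge\tau\operatorname{tr}(SQ)/1100$ on the path $\theta^*_t=\theta_0+\alpha_t\xi$.

*Proof.* Write $Q=AA^\top$, where $A$ is $d\times d$ with orthogonal columns. Let $\xi=Au$, where the coordinates of $u$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. Then $\|\xi\|^2\le\operatorname{tr}Q$ and $\mathcal I_0=\pi^2I$. By Lemma 1,
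$$\mathcal I(u)=\sum_i\alpha_{t_i}^2A^\top H_{\theta^*_{t_i}}A\preceq ek\,A^\top HA\preceq eI .$$

Given the learner's policy $\hat\pi$, let $\hat u$ minimise $h(\hat\pi,\pi_{\theta_0+Au'})$ over $u'$ in the cube. The triangle inequality gives $h(\pi_{\theta_0+A\hat u},\pi_{\theta^*})\le2h(\hat\pi,\pi_{\theta^*})$. By (9) and van Trees, the regret averaged over the prior is at least
$$\frac{\tau}{32e}\,\mathbb E\|A(\hat u-u)\|_S^2\ge\frac{\tau\operatorname{tr}(A^\top SA)}{32e(e+\pi^2)}\ge\frac{\tau\operatorname{tr}(SQ)}{1100}.\qquad∎$$

*Proof of Theorem 2.* (a) Let $k$ and $Q$ attain $\Psi$. By Lemma 2(iii), $\operatorname{tr}Q\le r_0^2$. Take $\alpha_t=\mathbf 1\{t>t_{k+1}\}$, or $\alpha\equiv1$ if $k=n$. At most $k$ datapoints have $\alpha_{t_i}=1$, and their parameter equals $\theta^*$. Every other datapoint has $t_i\le t_{k+1}$ and lies at distance $\|\xi\|\le\omega_{k+1}\le\omega_i$. Apply Lemma 6.

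(b) Let $\lambda$ attain $D_*$, and put
$$\Delta=B_T/T,\qquad s=\big\lceil(D(\lambda)/(\bar m\lambda\Delta^2))^{1/3}\big\rceil,\qquad\alpha_t=\max\{0,1-(T-t)/s\}.$$
Let $Q$ attain $\psi(\bar m(s-1),s\Delta)$. The paths of Lemma 6 are then steady, and $s\Delta\le r_0$ for large $T$. Lemma 2(i) gives $\operatorname{tr}(SQ)\ge(D_*\Delta/\bar m)^{2/3}$.

(c) Let $\theta^*_t=\theta_0$ for $t<T$, and $\theta^*_T=\theta_0\pm bu$, where $b=\min\{B_T,r_0\}$ and $u$ is a top unit eigenvector of $S$. The two paths generate the same data distribution. By (9) and the triangle inequality, every policy has regret at least $\tau b^2\|S\|/(8e)$ on one of them. On one of the two paths, this therefore happens with probability at least $1/2$. ∎

Requiring $\theta^*_T=\theta^*_{T-1}$ does not remove the obstruction in (c). Lemma 6 with $\alpha_t=\mathbf 1\{t\ge T-1\}$ still gives expected regret at least $\tau\psi(\bar m,b)/1100$, which does not depend on $n$.

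## D Analysis of Discounting and Sliding Windows

### D.1 The Instance

Let $\theta_{\rm ref}=0$ and $T=n+1$. There are $d$ prompts. Prompt 1 has probability $\frac12$, and the others share the remaining mass equally. Prompt $j$ has two responses, with features $\pm g_je_j/2$, where $g_1=1$ and $g_j=d^{-1/2}$ for $j\ge2$. The path is
$$\theta^*_t=(t/T,\ d^{-1/2},\dots,d^{-1/2}).$$
The terminal logits $u_j=g_j(\theta^*)_j$ are $u_1=1$ and $u_j=1/d$ for $j\ge2$.

Here $S=\operatorname{diag}(\mathcal X(j)g_j^2\dot\sigma(u_j))$ and $H=S/2$. Hence $D_*\le2\operatorname{tr}S^{1/2}\le2$ and $\operatorname{tr}(SH^{-1})=2d$. Also $\Lambda\le Cd^2$, $\Delta_T=1/T$ and $\ell\le C\log d$. Since $d^{10}\le n^{2/3}$, inequality (3) proves the first claim of Theorem 3 with probability at least $7/8$.

### D.2 Reduction to Weighted Averages

Let $I_j$ be the set of datapoints with prompt $j$ and distinct responses. Put $V_j=\sum_{i\in I_j}w_i$. Let $\bar o_j$ be the weighted fraction of $I_j$ won by the positive response, with $\bar o_j=0$ if $V_j=0$.

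Let $\theta$ minimise (4), and put $\hat u_j=g_j\theta_j$. The optimality conditions give $V_jg_j(\bar o_j-\sigma(\hat u_j))=\lambda'\theta_j$ for some $\lambda'\ge0$. If $V_j=0$, then $\theta_j=0$. So either $\hat u_j\le0$ or $\sigma(\hat u_j)\le\bar o_j$. As $\sigma$ is increasing and $\frac14$-Lipschitz,
$$|\hat u_j-u_j|\ge\min\{u_j,4X_j\},\qquad X_j=\sigma(u_j)-\bar o_j .$$
All logits lie in $[-2,2]$, so $R_T\ge c\sum_j\mathcal X(j)(\hat u_j-u_j)^2$.

Put $\zeta=(d/n)^{1/3}\le1/d$. It suffices to show that, for all the weights in (4),
$$X_1\ge c\zeta,\quad\text{or}\quad X_j\ge c\zeta\text{ for at least }cd\text{ indices }j\ge2.\tag{10}$$

### D.3 Learning and Tracking Errors

Let $p_j=\mathcal X(j)/2$ and $N=\lceil100d\log n\rceil$. By Chernoff's bound, except with probability $2d/n^2$, we have $p_jk/2\le|I_j\cap[k]|\le2p_jk$ for all $j$ and all $k\ge N$. Condition on prompts and responses with this property.

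A nonincreasing sequence $y\in[0,1]^n$ is a combination of window indicators with nonnegative coefficients of sum at most 1. Therefore
$$p_j\Big(\tfrac12\sum_iy_i-N\Big)\le\sum_{i\in I_j}y_i\le2p_j\Big(\sum_iy_i+N\Big).\tag{11}$$
Fix a weight vector and let $K=\sum_iw_i$. Both families in (4) satisfy $\sum_iw_i^2\ge K/2$.

**Long memory: $K\ge n\zeta$.** For large $d$ we have $K\ge4N$, so (11) gives $V_1\ge K/16$. At least half of $V_1$ then lies on indices $i>K/32$, whose logits are $1-i/T$. Thus $\mathbb EX_1\ge cK/n$.

Also $\sum_{i\in I_1}w_i^2/V_1^2\le16/K$. Hoeffding's inequality gives $X_1\ge\frac12\mathbb EX_1\ge c\zeta$, except with probability $\exp(-cK^3/n^2)\le e^{-cd}$.

**Short memory: $K<n\zeta$.** Fix $j\ge2$. If $V_j=0$, then $X_j\ge\frac12$. Otherwise $X_j$ is centred, with variance at least $\frac15\sum_{i\in I_j}w_i^2/V_j^2$. We bound this ratio in two cases.

- If $K\ge8N$, then (11), applied to $(w_i)$ and $(w_i^2)$, makes it at least $1/(72p_jK)\ge c\zeta^2$.
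- If $K<8N$, use $V_j\le K\max_{i\in I_j}w_i$, which holds for both families. The ratio is at least $(8N)^{-2}\ge\zeta^2$ for large $d$.

Each label has variance at least $\frac15$, so $\mathbb EX_j^4\le5(\mathbb EX_j^2)^2$. Hölder's inequality gives $\mathbb E\max\{X_j,0\}=\frac12\mathbb E|X_j|\ge c(\mathbb EX_j^2)^{1/2}$. The Paley–Zygmund inequality then gives $\Pr(X_j\ge c\zeta)\ge c$. The $X_j$ are conditionally independent, so the second alternative of (10) holds except with probability $e^{-cd}$.

### D.4 Uniformity over the Tuning Parameter

For exponential weights, each $\bar o_j$ is $n$-Lipschitz in $\log\gamma$, because its derivative is a weighted covariance between a label and an index. For $\gamma\le1/n$, it is within $2/n$ of the newest label in $I_j$. A fixed grid of at most $n^3$ values of $\gamma$ therefore approximates all the $X_j$ to within $4/n$, and $4/n=o(\zeta)$.

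Take a union bound over this grid and the $n$ windows. If the constant in $n\le e^{cd}$ is small enough and $d$ is large, (10) holds for all the weights simultaneously with probability at least $7/8$. It does not involve $\lambda_{\rm reg}$. Together with Appendix D.1, this proves Theorem 3. ∎
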